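# The Value of Knowing the Task When Exploring a Linear Dynamical System

Claude

*Autonomous unpublished manuscript*

## Abstract

Wagenmaker, Simchowitz and Jamieson showed that an agent which knows its eventual task can explore a linear system far more efficiently than several task-agnostic baselines. We ask what this knowledge is worth against the best possible baseline, and how much of it is needed. For a stable system with $d_x$ states and $d_u$ inputs, put $d=d_x+d_u$. We give the explorer $b$ bits about the task and measure the factor by which its asymptotic sample complexity exceeds the task-optimal one. The worst-case factor is exactly $d$ at $b=0$. It falls as $d/b$ until $b\approx d/d_u$, and then **stalls at $d_u$** until $b\approx d$. After that it falls as $dd_u/b$, and finally converges to one exponentially. Inside the stalled range it equals $(1+o(1))d_u$. The upper bounds hold for all smooth tasks, and the lower bounds hold already for linear quadratic regulator (LQR) costs on a single system. The main new tool is a large sieve inequality for multi-input systems, with no dependence on mixing time or conditioning.

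## 1 Introduction

Data are often collected before their purpose is settled. An engineer may excite a plant today and choose the weights of its controller next month. Wagenmaker, Simchowitz and Jamieson (2021), henceforth WSJ, characterized the best way to explore a linear system for a fully specified task. They also exhibited LQR problems on which three natural task-agnostic strategies lose unbounded factors. This suggests that postponing the choice of task can be arbitrarily expensive. However, a comparison with three strategies does not separate the value of the task from the weaknesses of those strategies. It also leaves open what partial knowledge of the task would achieve. We study three questions.

> *Q1. How much can the best task-agnostic explorer lose against one that knows the task?*
>
> *Q2. How quickly does this loss shrink as the explorer learns more about the task?*
>
> *Q3. What should the explorer be told first?*

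The answer to Q1 is the dimension $d$, however slowly the system mixes. For Q2, returns do not diminish steadily: a long range of almost worthless bits separates two ranges of useful ones. For Q3, it suffices at first to describe how the optimal experiment distributes its power over frequencies. Further progress requires information about input directions, which is far more expensive.

### 1.1 Main Contributions

1. We show that the worst-case value of knowing the task is exactly $d_x+d_u$, even among LQR tasks and even with one actuator. The upper bound is a classical property of $D$-optimal designs. The matching construction is new.
2. We determine the worst-case trade-off between task information and sample complexity for all $d_x,d_u$, up to universal constants. On the plateau we find the leading constant.
3. We prove a large sieve inequality for arbitrary stable systems. It compresses any experiment to $b$ bits at a loss of $O(d_u+d/b)$, and it gives a closed-form task-agnostic input that loses at most $5d$.
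4. We show that the same ratios are attainable asymptotically when the dynamics are unknown.

### 1.2 Pure Exploration with Limited Task Information

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t\sim\mathcal N(0,\sigma^2I),$$
with independent noise, $\sigma>0$, $\rho(A)<1$ and $d_x,d_u\ge1$. Write $\theta=(A,B)$ and $z_t=(x_t,u_t)$. An exploration policy $\pi$ may use the whole history, subject to $\mathbb E\sum_{t\le T}\|u_t\|^2\le T\gamma^2$. Its covariance is $\Gamma_T(\pi)=\frac1T\mathbb E\sum_{t\le T}z_tz_t^\top$.

A task has an excess risk $\mathcal R(\mathfrak a;\theta)$ and an optimal decision $\mathfrak a_{\rm opt}(\theta)$. We call it *smooth* if
$$\mathcal R(\mathfrak a_{\rm opt}(\theta+\Delta);\theta)=\tfrac12\operatorname{vec}(\Delta)^\top\mathcal H(\theta)\operatorname{vec}(\Delta)+o(\|\Delta\|^2)$$
with $\mathcal H$ continuous, where $\operatorname{vec}$ stacks rows. The *reduced Hessian* $H\in\mathbb R^{d\times d}$ is the sum of the $d_x$ diagonal blocks of $\mathcal H(\theta)$. The complexity measures of WSJ are then
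$$\Phi_T(\pi)=\operatorname{tr}\big(H\,\Gamma_T(\pi)^{-1}\big),\qquad \Phi_{\rm opt}(H)=\liminf_{T\to\infty}\inf_\pi\Phi_T(\pi).$$
Under their regularity assumptions, their Theorems 2.1 and 2.2 show that $\sigma^2\Phi_T(\pi)/T$ and $\sigma^2\Phi_{\rm opt}/T$ govern the local minimax risk. Ratios of these quantities are therefore ratios of sample complexities at high accuracy.

**Definition 1.1 (Designs).** A *design* is an element of
$$\mathcal G=\{\Gamma\succ0:\ \Gamma_{xx}=\theta\Gamma\theta^\top+\sigma^2I,\ \operatorname{tr}\Gamma_{uu}\le\gamma^2\}.$$
We write $\overline{\mathcal G}$ for the same set with $\Gamma\succeq0$.

Lemma 4.1 shows that every design is realized by a policy, and that no policy does asymptotically better than the designs. In particular,
$$\Phi_{\rm opt}(H)=\inf_{\Gamma\in\mathcal G}\operatorname{tr}(H\Gamma^{-1}).\tag{1}$$
An explorer that receives $b$ bits about the task can behave in at most $2^b$ ways.

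**Definition 1.2 (Competitive ratio with $b$ bits).** A *menu* is a set $\mathcal M\subset\mathcal G$ of at most $2^b$ designs. Put
$$V_b(\theta)=\inf_{\mathcal M}\ \sup_{H\succeq0,\,H\ne0}\ \min_{\Gamma\in\mathcal M}\frac{\operatorname{tr}(H\Gamma^{-1})}{\Phi_{\rm opt}(H)},\qquad \mathsf V(b)=\sup_{\theta:\rho(A)<1}V_b(\theta).$$

By a change of units, $\mathsf V(b)$ does not depend on $\sigma$ or $\gamma$.

### 1.3 Examples and Applications

**Example 1.1 (LQR with undecided weights).** The decision is a gain $K$, and the loss is the long-run average of $x^\top Qx+u^\top Ru$ under $u=Kx$. Define $V_b^{\rm lqr}(\theta)$ and $\mathsf V^{\rm lqr}(b)$ by restricting $H$ in Definition 1.2 to the reduced Hessians of these tasks, for $Q,R\succ0$. Clearly $\mathsf V^{\rm lqr}\le\mathsf V$.

**Example 1.2 (Identification with undecided weights).** The loss $\|\mathfrak a-\theta H^{1/2}\|_{\rm F}^2$ has reduced Hessian $2d_xH$. Thus every $H$ in Definition 1.2 comes from a smooth task.

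**Example 1.3 (Libraries of experiments).** Suppose a device stores $2^b$ excitation routines and each user runs the most suitable one. Then $V_b(\theta)$ is the best guarantee that can be offered to all users.

### 1.4 Related Works

**Task-Directed Exploration.** Designing inputs for an intended use of the model goes back at least to Gevers and Ljung (1986). The framework of WSJ was extended to nonlinear systems by Wagenmaker, Shi and Jamieson (2023). The sample complexity of offline LQR was studied further by Lee et al. (2023) and Fujinami et al. (2025). Chatzikiriakos, Jamieson and Iannelli (2025) quantify the gain of designed over isotropic inputs, and Ito and Proutiere (2026) optimize centered excitation. In each of these works the objective is fixed in advance. Robust input design (Rojas et al., 2007) hedges against an uncertain system, whereas we hedge against an uncertain task.

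**Designs for Many Criteria.** The equivalence theorem of Kiefer and Wolfowitz (1960) implies that a $D$-optimal design has efficiency at least $1/d$ for every criterion $\operatorname{tr}(H\Gamma^{-1})$. This is the closest earlier result, and it supplies our upper bound at $b=0$. The worst-case efficiency of a single design has its own literature (Dette, 1997; Harman, 2004). Small sets of solutions serving many objectives appear in Papadimitriou and Yannakakis (2000) and Gupta, Moondra and Singh (2025). We know of no earlier trade-off between menu size and efficiency for dynamical experiments.

**Reward-Free Exploration.** Jin et al. (2020), Zhang, Ma and Singla (2020) and Wagenmaker et al. (2022) study exploration without a known reward, through worst-case sample complexities. Our ratio instead compares the two explorers on the same system and the same task.

**Techniques.** Our sieve follows the outline of Gallagher's (1967) proof of the large sieve. In place of Bernstein's inequality it uses a matrix form of Cotlar's (1955) identity for conjugate functions. Its weight is a Christoffel-type function, which in scattering theory is the lifetime matrix of Smith (1960). The shrinking argument in Section 5.3 is familiar from universal portfolios (Blum and Kalai, 1999).

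### 1.5 Organization

Section 2 states the theorems and Section 3 discusses them. Section 4 describes the set of designs. Sections 5 and 6 prove the upper and lower bounds, and Section 7 assembles the proofs.

## 2 Summary of Results

The symbols $\lesssim$ and $\asymp$ hide universal constants only.

### 2.1 The Value of Knowing the Task

**Theorem 2.1 (No task information).** For all $d_x,d_u\ge1$,
$$\mathsf V(0)=\mathsf V^{\rm lqr}(0)=d_x+d_u.$$

*Proof sketch.* The design of largest determinant loses at most $d$. Conversely, let one input drive $d_x$ modes with widely separated time constants. The spectrum splits into $d_x+1$ bands, which compete for power with the other $d_u-1$ inputs. For each of these $d$ uses of power, we find an LQR cost that asymptotically benefits from that use alone.

### 2.2 The Value of Partial Knowledge

**Theorem 2.2 (The trade-off).** Let $v(b)$ denote either $\mathsf V(b)$ or $\mathsf V^{\rm lqr}(b)$. Then
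$$v(b)\asymp\begin{cases}d/(b+1), & 0\le b\le d/d_u,\\ d_u,& d/d_u\le b\le d,\\ dd_u/b,& d\le b\le dd_u.\end{cases}$$
If $b\ge dd_u$ and $d\ge4$, then
$$\tfrac14\,2^{-16b/(dd_u)}\le v(b)-1\lesssim 2^{-b/(2dd_u)}.$$

The middle range is flat to leading order.

**Theorem 2.3 (The plateau).** There is a universal $c$ such that, for all $b\ge1$,
$$d_u\,2^{-8b/d}\ \le\ \mathsf V^{\rm lqr}(b)\ \le\ \mathsf V(b)\ \le\ d_u+1+c\Big(\sqrt{dd_u/b}+d/b\Big).$$
In particular, both ratios equal $(1+o(1))d_u$ whenever $bd_u/d\to\infty$ and $b/d\to0$.

*Proof sketch.* For $b\le d$, the message is an adaptive histogram of the power spectrum of an optimal experiment. The sieve inequality converts this histogram into a design. For larger $b$ we cover $\mathcal G$, using the fact that its dimension is at most $dd_u$. For the lower bounds, we show that LQR costs can independently prescribe an arbitrary weight matrix in each of about $d/d_u$ frequency bands.

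### 2.3 Unknown Dynamics

Menus depend on $\theta$, but a short pilot experiment is enough to find them. In the next statement the holder of the task sees the pilot estimate and replies with $b$ bits. Neither party knows $\theta$.

**Theorem 2.4.** Fix $b$ and $C>\mathsf V(b)$. There is such a protocol, with $\sum_{t\le T}\|u_t\|^2\le T\gamma^2$ surely, whose certainty equivalence decision $\widehat{\mathfrak a}_T$ satisfies
$$\sup_{M<\infty}\ \limsup_{T\to\infty}\ \mathbb E\min\{M,\,T\,\mathcal R(\widehat{\mathfrak a}_T;\theta)\}\le C\cdot\frac{\sigma^2}{2}\Phi_{\rm opt}(H)$$
for every stable $\theta$ and every smooth task.

## 3 Interpreting the Results

### 3.1 The Gains of Task-Guided Exploration

In Proposition 4.1 of WSJ, three baselines lose unbounded factors as $\rho(A)\to1$ at fixed dimension. By Theorem 2.1, a different task-agnostic policy loses at most $2d_x$ on those systems, for every $\rho(A)$ and every cost. The divergence is thus a property of the baselines.

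Their Proposition 4.2 gives a gain of order $d_x$ over two identification baselines, using $d_x$ actuators. Theorem 2.1 shows that a gain of this order can persist against *every* task-agnostic policy, and that one actuator is enough.

### 3.2 Why the Plateau Appears

An input spectrum specifies how much power to spend at each frequency, and in which input directions. Spreading the power evenly over directions costs a factor $d_u$. Our sieve shows that about $d/d_u$ bits locate the frequencies well enough for this to be the dominant loss.

To improve on $d_u$ by a constant factor within one band, the explorer needs of order $d_u$ bits about the direction. A task can involve about $d/d_u$ bands at once, so this takes of order $d$ bits. For example, if $d_u=\sqrt d$, then messages of lengths $d^{0.51}$ and $d^{0.99}$ have asymptotically the same worst-case value.

## 4 Designs and Their Frequency-Domain Representation

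Write $\zeta=e^{i\omega}$ and $\langle f\rangle=\frac1{2\pi}\int_0^{2\pi}f\,d\omega$. Define
$$G(\zeta)=\begin{bmatrix}\zeta(I-\zeta A)^{-1}B\\ I\end{bmatrix},\qquad \Gamma_w=\operatorname{diag}\Big(\sigma^2\sum_{t\ge0}A^t(A^t)^\top,\ 0\Big).$$
A *spectrum* $\Lambda$ is a measure on the circle whose values are Hermitian positive semidefinite $d_u\times d_u$ matrices. Let $|\Lambda|$ be its total trace, and put $\Gamma[\Lambda]=\operatorname{Re}\int G\,d\Lambda\,G^*$.

The following facts are standard in substance. See Cohen et al. (2018) for (a), and WSJ for the splitting used in (c).

**Lemma 4.1.**

(a) Each $\Gamma\in\mathcal G$ is the stationary covariance of a stabilizing policy $u_t=Kx_t+\eta_t$ with i.i.d. Gaussian $\eta_t$. The policy depends continuously on $\Gamma$.

(b) If $|\Lambda|\le\gamma^2$, then $\Gamma_w+\Gamma[\Lambda]\in\overline{\mathcal G}$. It belongs to $\mathcal G$ if $\int d\Lambda\succ0$.

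(c) For each $\Gamma\in\mathcal G$ there is a probability measure $p$ such that, for all $\lambda>0$,
$$\Gamma\preceq(1+\lambda)\Gamma_w+(1+\lambda^{-1})\gamma^2\,\Gamma[pI].$$
In particular, $\overline{\mathcal G}$ is compact.

(d) For any admissible policies $\pi_T$, the sequence $\Gamma_T(\pi_T)$ is bounded, and each of its limit points is dominated by an element of $\overline{\mathcal G}$. Moreover, (1) holds.

*Proof.* (a) Take $K=\Gamma_{ux}\Gamma_{xx}^{-1}$ and $\operatorname{Cov}\eta=\Gamma_{uu}-K\Gamma_{xx}K^\top$. The constraint defining $\mathcal G$ becomes the closed-loop Lyapunov equation. Since $\sigma>0$, it implies that $A+BK$ is stable.

(b) Averaging $\Lambda(d\omega)$ with $\overline{\Lambda(-d\omega)}$ changes neither $|\Lambda|$ nor $\Gamma[\Lambda]$. The result is the spectrum of a real stationary Gaussian input, which we take independent of the noise. The resulting stationary covariance is $\Gamma_w+\Gamma[\Lambda]$, and it satisfies the constraints. A null vector must have zero state part because of $\Gamma_w$. If $\int d\Lambda\succ0$, its input part then vanishes too.

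(c) Under the policy in (a), $z$ is the sum of the open-loop responses to $w$ and to $u$. Apply $(a+a')(a+a')^\top\preceq(1+\lambda)aa^\top+(1+\lambda^{-1})a'a'^\top$. The spectrum of $u$ is dominated by $\gamma^2pI$, where $p$ is its normalized trace. Compactness follows because $\mathcal G$ is dense in $\overline{\mathcal G}$.

(d) Stability gives $\mathbb E\sum_{t\le T}\|z_t\|^2=O(T)$. Append $\lceil\sqrt T\rceil$ steps of zero input, after which the state has second moment $O(1)$. Now sum
$$\mathbb E\,x_{t+1}x_{t+1}^\top=\theta\,\mathbb E[z_tz_t^\top]\,\theta^\top+\sigma^2I$$
over the extended trajectory and divide by $T$. This shows that limit points of the extended covariance lie in $\overline{\mathcal G}$, and they dominate the original ones. Mixing in a small multiple of a fixed design gives "$\ge$" in (1).

Conversely, designs with $\operatorname{tr}\Gamma_{uu}<\gamma^2$ are dense in $\mathcal G$. Run the policy from (a) for such a design, switching the input off if it would exceed the total budget. By the ergodic theorem, the probability of switching off tends to zero and the empirical covariance tends to $\Gamma$. By Fatou's lemma, every limit point of $\Gamma_T$ dominates $\Gamma$. This gives "$\le$". ∎

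## 5 Upper Bounds for Smooth Tasks

Say that a menu *$C$-dominates* if every $\Gamma\in\mathcal G$ satisfies $\Gamma\preceq C\Gamma'$ for some $\Gamma'$ in the menu. By (1), this implies $V_b(\theta)\le C$.

### 5.1 A Large Sieve Inequality for Linear Systems

Let $W=\langle GG^*\rangle$ and $d'=\operatorname{rank}W\le d$. Define
$$L(\omega)=G(\zeta)^*W^\dagger G(\zeta).$$
The columns of $G$ are independent and lie in the range of $W$, so $L\succ0$. Also $\langle\operatorname{tr}L\rangle=d'$.

**Lemma 5.1 (Large sieve).** Partition the circle into finitely many arcs $J$, and choose points $\omega_J\in J$. Let $p$ be a measure with $p(J)\le\widehat p_J$, and let $\widehat p(\omega)$ equal $\widehat p_J$ on $J$. For every $\tau>0$ we have $\Gamma[pI]\preceq\Gamma[\Lambda]$, where
$$\Lambda=\sum_J\widehat p_J\,\delta_{\omega_J}I+\tfrac12\big(\tau\,\widehat p(\omega)^2+\tau^{-1}\big)L(\omega)\,d\omega.\tag{2}$$

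The trace of the second term is proportional to $d'$, with no extra factor of $d_u$. This is why our final loss is the sum of $d_u$ and $d/b$ rather than their product.

*Proof.* We have $G=(I-\zeta\widetilde A)^{-1}\widetilde B$, with $\widetilde A=\begin{bmatrix}A&B\\0&0\end{bmatrix}$ and $\widetilde B=\begin{bmatrix}0\\I\end{bmatrix}$. The matrix $W$ is the controllability Gramian of this pair. Write $W=FF^\top$ with $F$ of full column rank. The range of $F$ is the controllable subspace, so $\widetilde AF=FA_0$ and $\widetilde B=FB_0$ for some $B_0$ and some stable $A_0$. The Lyapunov equation for $W$ becomes
$$A_0A_0^\top+B_0B_0^\top=I.$$
Put $X=(I-\zeta A_0)^{-1}$ and $\Pi=XB_0B_0^\top X^*$. Then $G=FXB_0$ and $L=B_0^\top X^*XB_0$, so
$$GG^*=F\Pi F^\top,\qquad GLG^*=F\Pi^2F^\top.\tag{3}$$

Since $B_0B_0^\top=I-A_0A_0^\top$, we have $\Pi=X+X^*-I$. To check this, multiply by $X^{-1}$ on the left and $X^{-*}$ on the right.

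Let $E=X-\frac12I$, so that $\Pi=E+E^*$, and let $\widetilde\Pi=i(E-E^*)$. Differentiating in $\omega$ gives $X'=i(X^2-X)=i(E^2-\frac14I)$. Hence
$$\Pi'=i(E^2-E^{*2})=\tfrac12\big(\Pi\widetilde\Pi+\widetilde\Pi\Pi\big).\tag{4}$$
Expanding $X=\sum_t\zeta^tA_0^t$ and applying Parseval's identity gives
$$\langle\Pi\rangle=I,\qquad\langle\widetilde\Pi^2\rangle=\langle\Pi^2\rangle-I.\tag{5}$$

Fix a vector $c$ and let $\phi=c^*\Pi c\ge0$. By (4), $|\phi'|\le\|\Pi c\|\,\|\widetilde\Pi c\|$. On $J$ we have $\phi\le\phi(\omega_J)+\int_J|\phi'|\,d\omega$. Therefore
$$\begin{aligned}\int\phi\,dp&\le\sum_J\widehat p_J\phi(\omega_J)+\int\widehat p\,\|\Pi c\|\,\|\widetilde\Pi c\|\,d\omega\\&\le\sum_J\widehat p_J\phi(\omega_J)+\frac\tau2\int\widehat p^{\,2}\|\Pi c\|^2d\omega+\frac1{2\tau}\int\|\widetilde\Pi c\|^2d\omega.\end{aligned}$$
By (5), we may replace $\widetilde\Pi$ by $\Pi$ in the last integral. Conjugating by $F$, using (3) and taking real parts proves the claim. ∎

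**Remark 5.1 (A closed-form agnostic input).** The maximum of $\phi$ is at most its mean plus half its total variation. So (4) and (5) give $\Pi(\omega)\preceq(1+\pi)\langle\Pi^2\rangle$ for all $\omega$. Apply Lemma 4.1(c) with $\lambda=(1+\pi)d$. The open-loop Gaussian input with spectrum $\gamma^2L(\omega)\,d\omega/(2\pi d)$ then loses at most $1+(1+\pi)d\le5d$ on every task. Computing it requires one Lyapunov equation.

### 5.2 Describing the Frequencies

Let $\mu$ be the probability measure $\operatorname{tr}L(\omega)\,d\omega/(2\pi d')$. It depends only on the system.

> **Algorithm 1 (Spectral histogram code).** The parameters are integers $M\ge\ell\ge1$.
>
> *Encoder.* Given $\Gamma\in\mathcal G$, take $p$ from Lemma 4.1(c). Starting from $[0,2\pi)$, split any arc $J$ with $p(J)\mu(J)>\ell^{-2}$ into two half-open arcs of equal $\mu$-measure, until no such arc remains. Send the resulting tree and the integers $\lceil Mp(J)\rceil$ at its leaves.
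>
> *Decoder.* Form $\Lambda$ as in (2), with $\widehat p_J=\lceil Mp(J)\rceil/M$, left endpoints $\omega_J$, and $\tau=\ell/2$. Return
> $$\Gamma'=\Gamma_w+\frac{\gamma^2}{\lambda}\Gamma[\Lambda],\qquad\lambda=d_u\Big(1+\frac{3\ell}M\Big)+\frac{4\pi d}\ell.$$

**Proposition 5.2.** Algorithm 1 uses at most $M+12\ell$ bits, and its output satisfies $\Gamma'\in\mathcal G$ and $\Gamma\preceq(1+\lambda)\Gamma'$. Consequently
$$\mathsf V(M+12\ell)\le1+d_u+\frac{3d_u\ell}M+\frac{4\pi d}\ell.$$

*Proof.* **Message length.** An arc split at depth $j$ has $p(J)>2^j/\ell^2$. So the procedure terminates, and at most $\min\{2^j,\ell^22^{-j}\}$ arcs are split at depth $j$. Let $a\in(\ell/2,\ell]$ be a power of two. The total number of splits is at most $2a-1+\ell^2/a\le3\ell-1$.

The tree thus has at most $3\ell$ leaves and $6\ell$ nodes, and one bit per node describes it in preorder. The integers sum to at most $M+3\ell$. Writing them in unary, with terminators, takes at most $M+6\ell$ bits. The message is self-delimiting and can be padded to length $M+12\ell$.

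**Power.** We have $\sum_J\widehat p_J\le1+3\ell/M$. Since $\widehat p_J\le p(J)+1/\ell$, the stopping rule gives
$$\sum_J\widehat p_J^{\,2}\mu(J)\le2\sum_Jp(J)^2\mu(J)+\frac2{\ell^2}\le\frac4{\ell^2}.$$
Hence
$$|\Lambda|\le d_u\Big(1+\frac{3\ell}M\Big)+\pi d'\Big(\frac{4\tau}{\ell^2}+\frac1\tau\Big)\le\lambda.$$
By Lemma 4.1(b), $\Gamma'\in\mathcal G$.

**Domination.** Lemmas 4.1(c) and 5.1 give
$$\Gamma\preceq(1+\lambda)\Gamma_w+(1+\lambda^{-1})\gamma^2\Gamma[\Lambda]=(1+\lambda)\Gamma'.\qquad∎$$

### 5.3 Describing the Whole Design

We use the following covering theorem (Rogers and Zong, 1997). For convex bodies $K_1,K_2\subset\mathbb R^D$, the body $K_1$ can be covered by at most $\vartheta\operatorname{vol}(K_1-K_2)/\operatorname{vol}(K_2)$ translates of $K_2$. Here $\vartheta$ is the translative covering density of $K_2$. Rogers' (1957) bound implies $\vartheta\le7D^2$.

**Proposition 5.3.** If $b\ge7d$, then $\mathsf V(b)-1\le\big(2^{b/(2dd_u)}-1\big)^{-1}$.

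*Proof.* Since $A$ is stable, the constraint in Definition 1.1 determines $\Gamma_{xx}$ from $\Gamma_{xu}$ and $\Gamma_{uu}$. So $\overline{\mathcal G}$ has affine dimension
$$D\le d_xd_u+d_u(d_u+1)/2\le dd_u.$$
For $t\in(0,1)$, take $K_1=t\overline{\mathcal G}$ and $K_2=-(1-t)\overline{\mathcal G}$, which lie in parallel affine spaces. Then $K_1-K_2=\overline{\mathcal G}$, so $7D^2(1-t)^{-D}$ translates suffice.

If the translate $\Gamma'+K_2$ contains $t\Gamma$ for some $\Gamma\in\mathcal G$, then $\Gamma'\in t\Gamma+(1-t)\overline{\mathcal G}$. Hence $\Gamma'\in\mathcal G$ and $\Gamma'\succeq t\Gamma$. These points $\Gamma'$ form a $(1/t)$-dominating menu.

For $b\ge7d$ and $d\ge2$ we have $7D^2\le7d^4\le2^{b/2}$. So we may take $1-t=2^{-b/(2dd_u)}$. ∎

## 6 Lower Bounds for LQR

In this section $\sigma=\gamma=1$. We first bound a static problem, and then realize it with LQR costs.

### 6.1 A Block-Diagonal Design Problem

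Consider block-diagonal matrices with $k$ *main* blocks of size $r$, followed by $d_u-r$ scalar blocks. Let $\mathcal S$ be the set of such positive semidefinite matrices with trace one. For a family $\mathcal K$ of nonzero positive semidefinite matrices of this shape, put
$$\mathsf W_b(\mathcal K)=\inf_{\mathcal U}\ \sup_{H\in\mathcal K}\ \min_{U\in\mathcal U}\frac{\operatorname{tr}(HU^{-1})}{(\operatorname{tr}H^{1/2})^2},$$
where $\mathcal U$ ranges over sets of at most $2^b$ positive definite elements of $\mathcal S$. The denominator equals $\inf_U\operatorname{tr}(HU^{-1})$. Adding nonzero limit points to $\mathcal K$ does not change $\mathsf W_b$. Let $\mathcal K_{k,r}$ consist of all the nonzero positive semidefinite matrices supported on the main blocks.

**Lemma 6.1.**

(a) $\mathsf W_b(\mathcal K_{k,1})\ge k/(32(b+1))$.

(b) If $r=d_u$, then $\mathsf W_b(\mathcal K_{k,r})\ge(r/s)\,2^{-2b/(krs)}$ for every integer $s\ge1$.

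(c) If $r=d_u$ and $D':=kr(r+1)/2-1\ge1$, then $\mathsf W_b(\mathcal K_{k,r})\ge1+\frac142^{-2b/D'}$.

*Proof.* Fix $\mathcal U$, and let $C$ be its worst-case ratio.

(a) Draw $s=b+1$ independent uniform indices $i_1,\dots,i_s\in[k]$, and put $H=\sum_ae_{i_a}e_{i_a}^\top$. Then $(\operatorname{tr}H^{1/2})^2\le s^2$. For a given $U$, fewer than $k/16$ indices have $U_{ii}>16/k$. The probability that at least half the draws are such indices is at most $2^s16^{-s/2}=2^{-s}$. By a union bound, some draw has $\operatorname{tr}(HU^{-1})\ge sk/32$ for all $U\in\mathcal U$.

(b) Let $H$ have blocks $Z_jZ_j^\top$, where the $Z_j\in\mathbb R^{r\times s}$ are independent standard Gaussian matrices. Since $H$ has rank at most $ks$, we have $(\operatorname{tr}H^{1/2})^2\le ks\operatorname{tr}H$. Put $\tau=Cks$. For fixed $U$,
$$\begin{aligned}\Pr\big[\operatorname{tr}(HU^{-1})\le\tau\operatorname{tr}H\big]&\le\mathbb E\exp\Big(\tfrac12\operatorname{tr}H-\tfrac1{2\tau}\operatorname{tr}(HU^{-1})\Big)\\&=\det(\tau U)^{s/2}\le(Cs/r)^{krs/2}.\end{aligned}$$
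The last step is the inequality of arithmetic and geometric means. One of these events must occur, so $1\le2^b(Cs/r)^{krs/2}$.

(c) Take $H=h^2$ with $h\in\mathcal S$. By the Cauchy–Schwarz inequality for the trace norm,
$$\operatorname{tr}(h^2U^{-1})-1=\|(h-U)U^{-1/2}\|_{\rm F}^2\ge\|h-U\|_1^2.$$
Splitting the traceless matrix $h-U$ into its positive and negative parts shows that $\mathcal S$ is covered by the sets $U+\frac12\sqrt{C-1}\,(\mathcal S-\mathcal S)$. The set $\mathcal S$ has dimension $D'$, and the inequality of Rogers and Shephard (1957) gives $\operatorname{vol}(\mathcal S-\mathcal S)\le4^{D'}\operatorname{vol}\mathcal S$. Hence $1\le2^b(2\sqrt{C-1})^{D'}$. ∎

### 6.2 A Filter Bank

Fix $r\le d_u$ and $k$ with $(k-1)r\le d_x$. For small $\varepsilon>0$ put
$$a_l=1-\varepsilon^{2l},\qquad\alpha_j=1-\varepsilon^{2j-1}.$$
Split the input as $u=(v,v')$ with $v\in\mathbb R^r$. The system $\theta_\varepsilon$ has states $s^1,\dots,s^{k-1}\in\mathbb R^r$, and its remaining states are scalars $\xi^1,\xi^2,\dots$:
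$$s^l_{t+1}=a_ls^l_t+v_t+\text{noise},\qquad\xi^j_{t+1}=\alpha_j\xi^j_t+\text{noise}.$$
The input $v'$ has no effect on the state. Set
$$\tilde s^0=v,\qquad\tilde s^l=(1-a_l)s^l,\qquad\tilde s^k=0,\qquad y^j=\tilde s^{j-1}-\tilde s^j\quad(1\le j\le k).$$
Let $S=S_\varepsilon$ be the invertible map $z\mapsto(y,v',\tilde\xi)$, where $\tilde\xi^j=(1-\alpha_j^2)^{1/2}\xi^j$. The quantity $\operatorname{tr}(H\Gamma^{-1})$ is unchanged when $H,\Gamma$ are replaced by $SHS^\top,S\Gamma S^\top$.

The transfer function from $v$ to $y^j$ is $g_jI_r$, where
$$g_j=f_{j-1}-f_j,\qquad f_0=1,\qquad f_k=0,\qquad f_l(\zeta)=\frac{(1-a_l)\zeta}{1-a_l\zeta}\quad(0<l<k).$$
Let $\nu_j$ be the Poisson probability measure on the circle for the point $\alpha_j$. As $\varepsilon\to0$,
$$\sup_{|\zeta|=1}\sum_j|g_j(\zeta)|^2\le1+o(1),\qquad g_i\to\mathbf 1\{i=j\}\ \text{ in }\nu_j\text{-probability}.\tag{6}$$

To verify (6), write $\varrho=|1-\zeta|$. Then
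$$|f_l|^2=\frac{\varepsilon^{4l}}{\varepsilon^{4l}+a_l\varrho^2},\qquad|1-f_l|^2=\frac{\varrho^2}{\varepsilon^{4l}+a_l\varrho^2}.$$
Thus $f_l=O(\varepsilon)$ for $\varrho\ge\varepsilon^{2l-1}$, and $f_l=1+O(\varepsilon)$ for $\varrho\le\varepsilon^{2l+1}$. At each $\zeta$, at most one index $l$ falls in neither case, and for it $|f_l|^2+|1-f_l|^2\le1/a_l$. This proves the first claim. Under $\nu_j$, the variable $\varrho/\varepsilon^{2j-1}$ converges in law to the absolute value of a Cauchy variable. So $f_l\to1$ for $l<j$ and $f_l\to0$ for $l\ge j$, which proves the second.

Let $\mathcal C_\varepsilon$ be the closure of the set of positive multiples of reduced LQR Hessians at $\theta_\varepsilon$. Call a block-diagonal $H$ *realizable* if $SH_\varepsilon S^\top\to\operatorname{diag}(H,0)$ for some $H_\varepsilon\in\mathcal C_\varepsilon$. Here the zero block corresponds to $\tilde\xi$.

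**Lemma 6.2.** If every $H\in\mathcal K$ is realizable, then $\mathsf V^{\rm lqr}(b)\ge\mathsf W_b(\mathcal K)$.

*Proof.* We need two facts about designs for $\theta_\varepsilon$.

First, the open-loop noise response in $y$ has variance $O(\varepsilon^2)$. By (6) and the triangle inequality in $L^2$, every design has $\mathbb E\|y\|^2+\mathbb E\|v'\|^2\le1+o(1)$, uniformly. This includes designs that use feedback. Also, $\tilde\xi$ always has identity covariance.

Second, let $U\in\mathcal S$ be positive definite, with main blocks $U_j$. Give $v$ the spectrum $\sum_jU_j\nu_j$, and let $v'$ be independent white noise with the variances given by the scalar blocks. By (6), the resulting designs $\Gamma^U_\varepsilon$ satisfy $S\Gamma^U_\varepsilon S^\top\to\operatorname{diag}(U,I)$.

Now let $C>\mathsf V^{\rm lqr}(b)$, and choose a menu $\{\Gamma^a_\varepsilon\}$ with ratio at most $C$ for each $\theta_\varepsilon$. The inequality
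$$\min_a\operatorname{tr}\big(H_\varepsilon(\Gamma_\varepsilon^a)^{-1}\big)\le C\operatorname{tr}\big(H_\varepsilon(\Gamma^U_\varepsilon)^{-1}\big)$$
is homogeneous and continuous in $H_\varepsilon$, so it holds throughout $\mathcal C_\varepsilon$. Pass to a subsequence along which every $S\Gamma^a_\varepsilon S^\top$ has a limit $\Gamma^a$. For all $\eta>0$, $H\in\mathcal K$ and $U$, we obtain
$$\min_a\operatorname{tr}\big(\operatorname{diag}(H,0)(\Gamma^a+\eta I)^{-1}\big)\le C\operatorname{tr}(HU^{-1}).$$
Let $U^a$ consist of the diagonal blocks of $\Gamma^a+\eta I$ on $(y,v')$. Its trace is at most $1+\eta d$. A diagonal block of an inverse dominates the inverse of that diagonal block, so the left side is at least $\min_a\operatorname{tr}(H(U^a)^{-1})$. Normalize the $U^a$, take the infimum over $U$, and let $\eta\to0$. ∎

### 6.3 Computation of Task Hessians

Let $P$ and $K$ be the stabilizing Riccati solution and the optimal gain. Put $A_c=A+BK$ and $\Psi=R+B^\top PB$, and let $\Sigma$ be the closed-loop state covariance. Since $A$ is stable, these are continuous on $Q\succeq0$, $R\succ0$. So singular $Q$ also gives elements of $\mathcal C_\varepsilon$.

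For a perturbation $\Delta=(\Delta_A,\Delta_B)$, put $\Delta_c=\Delta_A+\Delta_BK$. We use the following standard formulas (Simchowitz and Foster, 2020; see also the appendix of WSJ):
$$\begin{gathered}\operatorname{vec}(\Delta)^\top\mathcal H\operatorname{vec}(\Delta)=2\operatorname{tr}(K'^\top\Psi K'\Sigma),\\ K'=-\Psi^{-1}\big(\Delta_B^\top PA_c+B^\top P\Delta_c+B^\top P'A_c\big),\\ P'=\sum_{t\ge0}(A_c^\top)^t\big(\Delta_c^\top PA_c+A_c^\top P\Delta_c\big)A_c^t.\end{gathered}\tag{7}$$
If this quadratic form is a sum of terms $(e_i^\top\Delta c)^2$, then $H$ is the corresponding sum of the matrices $cc^\top$.

**Lemma 6.3.** If $(k-1)r+k\le d_x$, then every $H\in\mathcal K_{k,r}$ with positive definite main blocks is realizable.

*Proof.* The hypothesis provides states $\xi^1,\dots,\xi^k$. Given main blocks $H_j\succ0$, choose $\chi_j>0$ so that $R_j:=\chi_jH_j^{-1}$ satisfies $R_j\succeq R_1$. Use the stage cost
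$$v^\top R_1v+\kappa\|v'\|^2+\sum_{j=2}^k(y^j)^\top(R_j-R_1)y^j+\tau\sum_{j=1}^k\beta_j(1-\alpha_j^2)(\xi^j)^2,$$
with $\kappa,\tau,\beta_j>0$. For $j\ge2$ the vector $y^j$ depends only on the state, so this is an LQR cost without cross terms.

**The limit $\tau\to\infty$.** Let $e_j$ be the coordinate vector of $\xi^j$. These states are autonomous, so $P=P_0+\tau\sum_j\beta_je_je_j^\top$, where $P_0,K,\Psi,\Sigma$ do not depend on $\tau$ or $\beta$. Also $B^\top e_j=0$ and $e_j^\top A_c=\alpha_je_j^\top$. By (7), $K'$ is affine in $\tau$, with slope
$$-\Psi^{-1/2}\sum_j\beta_j\alpha_j\,Y(\alpha_j)^\top\Delta^\top e_je_j^\top,$$
where
$$Y(\zeta)=\left(\begin{bmatrix}0\\I\end{bmatrix}+\begin{bmatrix}I\\K\end{bmatrix}\zeta(I-\zeta A_c)^{-1}B\right)\Psi^{-1/2}.$$
The $\xi$-block of $\Sigma$ is diagonal. Dividing the Hessian by $\tau^2$ and choosing the $\beta_j$ appropriately, we find
$$\sum_j\chi_jY(\alpha_j)Y(\alpha_j)^\top\in\mathcal C_\varepsilon.\tag{8}$$

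**Evaluating $Y$.** We have $Y=GN$, where $N$ is the input block of $Y$. Both $N$ and
$$N^{-1}=\Psi^{1/2}\big(I-K\zeta(I-\zeta A)^{-1}B\big)$$
are analytic on the closed disc. Since $v'$ has no effect, $N=\operatorname{diag}(N_0,\kappa^{-1/2}I)$ with $N_0$ independent of $\kappa$. Let $\kappa\to\infty$ in (8).

The return difference identity for LQR states that $N^{-*}N^{-1}=G^*\operatorname{diag}(Q,R)G$ on the circle. Here it reads
$$(N_0N_0^*)^{-1}=\mathsf R:=R_1+\sum_{j\ge2}|g_j|^2(R_j-R_1).$$
Apply the Poisson formula and Jensen's inequality to $N_0$ and to $N_0^{-1}$. This gives
$$\Big(\int\mathsf R\,d\nu_j\Big)^{-1}\preceq N_0(\alpha_j)N_0(\alpha_j)^\top\preceq\int\mathsf R^{-1}d\nu_j.$$
By (6) and bounded convergence, both bounds tend to $R_j^{-1}$ as $\varepsilon\to0$. Likewise $g_i(\alpha_j)=\int g_i\,d\nu_j\to\mathbf 1\{i=j\}$. In the coordinates $S$, the $j$th term of (8) therefore tends to $\chi_jR_j^{-1}=H_j$ in block $j$, and to zero elsewhere. ∎

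This construction spends states on the $\xi^j$. To obtain the exact constant in Theorem 2.1, we must do without them.

**Lemma 6.4.** Take $r=1$ and $k=d_x+1$, so that there are $d$ scalar blocks and no states $\xi^j$. Each of the $d$ coordinate projections is realizable.

*Proof.* Here $A=\operatorname{diag}(a_l)$, and the column of $B$ belonging to $v$ consists of ones. Let $e_l$ be the coordinate vector of $s^l$, and $e_0$ that of $v$. We take $R$ diagonal. If only $s^j$ is penalized, then $P=\beta e_je_j^\top$, where $\beta$ solves a scalar Riccati equation.

**The coordinate $y^{j+1}$, for $1\le j\le d_x$.** Take $Q=qe_je_j^\top$ and $R=\operatorname{diag}(1,\kappa I)$. Divide the Hessian by $\beta^2$, and let $q\to0$ and $\kappa\to\infty$. Then $K\to0$ and $\Sigma\to\operatorname{diag}((1-a_l^2)^{-1})$, and the inputs $v'$ contribute nothing. By (7), the entry of $-K'/\beta$ in row $v$ and column $l$ tends to $e_j^\top\Delta c_l$, where
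$$c_l=\frac{e_l}{1-a_ja_l}+\mathbf 1\{l=j\}\Big(a_je_0+\sum_{i=1}^{d_x}\frac{a_j^2\,e_i}{1-a_ia_j}\Big).$$
Hence $\sum_l\frac{1-a_j^2}{1-a_l^2}c_lc_l^\top\in\mathcal C_\varepsilon$.

Passing to the coordinates $\tilde s$ multiplies the coefficient of $e_i$ by $1-a_i$, for $i\ge1$. A term with $l\ne j$ then has norm
$$O\!\left(\frac{(1-a_j)(1-a_l)}{(1-a_ja_l)^2}\right)=O(\varepsilon^2).$$
The ratio $(1-a_i)/(1-a_ia_j)$ tends to $1$, $\frac12$ or $0$ according as $i<j$, $i=j$ or $i>j$. So $c_j$ tends to the vector with ones in positions $0,\dots,j$ and zeros afterwards. In the coordinates $y$, this is the unit vector of $y^{j+1}$.

**The coordinate $y^1$.** Take $Q=e_1e_1^\top$, and let the penalty on $v$ tend to zero. Then $\beta\to1$, and the controller tends to $v=-a_1s^1$, $v'=0$, which is stabilizing. Moreover $PA_c\to0$, so $P'\to0$. By (7), the Hessian form tends to $2e_1^\top\Delta_c\Sigma\Delta_c^\top e_1$.

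Thus $\mathcal C_\varepsilon$ contains the stationary covariance of $z$ under this controller. There $v$ is white noise of variance $a_1^2$, and each $\tilde s^l$ with $l\ge1$ has variance $O(\varepsilon^2)$. In the coordinates $y$, the limit is the projection on $y^1$.

**The coordinate $v'_i$.** Take $Q=e_1e_1^\top$ and $R=I$, except that $v_i'$ has penalty $\eta\to0$. The matrices $P,A_c,\Sigma$ do not depend on $\eta$, and $PA_c$ is a nonzero multiple of $e_1e_1^\top$. By (7), the row of $K'$ belonging to $v'_i$ contributes a positive constant times $\eta^{-1}$ times the projection on $v_i'$. The other contributions remain bounded. ∎

## 7 Proofs of the Main Theorems

**Proof of Theorem 2.1.** Let $\Gamma_0$ maximize $\log\det$ on $\overline{\mathcal G}$. First-order optimality gives $\operatorname{tr}(\Gamma_0^{-1}\Gamma)\le d$, and hence $\Gamma\preceq d\Gamma_0$, for every design $\Gamma$. This is the Kiefer–Wolfowitz argument, and it shows that $\mathsf V(0)\le d$.

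Conversely, a diagonal $d\times d$ matrix of trace one has a diagonal entry at most $1/d$. So $\mathsf W_0\ge d$ for the family of coordinate projections. Lemmas 6.2 and 6.4 give $\mathsf V^{\rm lqr}(0)\ge d$. ∎

**Proof of Theorem 2.3.** For $b<13$, the upper bound follows from $\mathsf V(b)\le d$. Otherwise apply Proposition 5.2 with $M=\lfloor b/13\rfloor$ and $\ell=\min\{M,\lceil\sqrt{dM/d_u}\rceil\}$. This gives
$$\mathsf V(b)\le1+d_u+19\sqrt{dd_u/M}+13d/M.$$

For the lower bound, take $r=d_u$ and $k=\lfloor d/(d_u+1)\rfloor$. The hypothesis of Lemma 6.3 holds, and $kr\ge d/4$. Lemmas 6.1(b), 6.2 and 6.3 give
$$\mathsf V^{\rm lqr}(b)\ge\frac{d_u}s\,2^{-8b/(ds)}\qquad\text{for every integer }s\ge1.\tag{9}$$
Take $s=1$. ∎

**Proof of Theorem 2.2.** *Upper bounds.* Theorems 2.1 and 2.3 give $\mathsf V(b)\lesssim d_u+d/(b+1)$. This proves all the upper bounds when $b<7d$. Proposition 5.3 proves them when $b\ge7d$.

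*Lower bounds.* Apply Lemmas 6.1(a), 6.2 and 6.3 with $r=1$ and $k=\lfloor(d_x+1)/2\rfloor$ to obtain
$$\mathsf V^{\rm lqr}(b)\ge\frac{d_x}{64(b+1)}.$$
For $b\le d$, inequality (9) with $s=1$ also gives $\mathsf V^{\rm lqr}(b)\ge2^{-8}d_u$. Together these cover the first two ranges. For $b\ge d$, taking $s=\lceil4b/d\rceil$ in (9) gives $\mathsf V^{\rm lqr}(b)\ge dd_u/(20b)$.

Finally, let $d\ge4$, $r=d_u$ and $k=\lfloor d/(d_u+1)\rfloor$. Then $kr(r+1)/2\ge\max\{2,dd_u/4\}$, so $D'\ge dd_u/8$. Lemma 6.1(c) gives the last bound. ∎

**Proof of Theorem 2.4.** Choose $C'>\mathsf V(b)$ and $\eta\in(0,\frac12)$ with $C'/(1-2\eta)\le C$.

*The protocol.* Play isotropic white noise for $\lceil\sqrt T\rceil$ steps. Let $\theta_T$ be the least squares estimate, rounded to a grid of mesh $1/T$ so that all later choices are measurable. If $\theta_T$ is unstable, play zero input from then on. Otherwise fix a menu of ratio at most $C'$ for $\theta_T$, and let the task holder name its best entry $\Gamma$ for $H(\theta_T)$. Form
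$$\Gamma^{(T)}=(1-2\eta)\Gamma+\eta\Gamma_{\rm white}+\eta\Gamma_w,$$
where $\Gamma_{\rm white}$ is the design of full-power isotropic noise, and all three matrices are computed for $\theta_T$. Run the policy of Lemma 4.1(a) for $\Gamma^{(T)}$. Throughout, switch the input off if it would exceed the total budget. Apply certainty equivalence to the least squares estimate $\widehat\theta$ from the data after the pilot.

*Analysis.* Couple the pilots for all $T$ along one infinite trajectory. Almost surely $\theta_T\to\theta$, and the sum of squared states and inputs in the pilot is $o(T)$. Condition on such a trajectory.

The matrices $\Gamma^{(T)}$ are bounded by Lemma 4.1(c), and are bounded away from singularity. So every subsequence has a further subsequence along which they converge to a design $\Gamma_\infty$ for $\theta$, of power at most $(1-\eta)\gamma^2$. The policies then converge to the stabilizing policy of $\Gamma_\infty$.

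Along this subsequence, the empirical covariance tends to $\Gamma_\infty$ in probability, and the probability of switching off tends to zero. The martingale central limit theorem gives
$$\sqrt T\operatorname{vec}(\widehat\theta-\theta)\Rightarrow\mathcal N(0,\sigma^2I\otimes\Gamma_\infty^{-1}).$$
Hence $T\mathcal R(\widehat{\mathfrak a}_T;\theta)$ converges in law to a variable with mean $\frac{\sigma^2}2\operatorname{tr}(H\Gamma_\infty^{-1})$.

Let $\Gamma^\circ$ be any design for $\theta$ with power strictly below $\gamma^2$. For large $T$, its policy yields designs for $\theta_T$, and these converge to $\Gamma^\circ$. The guarantee of the menu and the continuity of $H(\cdot)$ give
$$\operatorname{tr}(H\Gamma_\infty^{-1})\le\frac{C'}{1-2\eta}\operatorname{tr}\big(H(\Gamma^\circ)^{-1}\big).$$
Take the infimum over $\Gamma^\circ$. This bounds the conditional limit superior of the truncated risk, and the reverse Fatou lemma removes the conditioning. ∎

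## 8 Conclusion

Knowing the task improves the sample complexity of exploration by a factor of at most $d_x+d_u$, and LQR problems approach this bound. In the worst case, about $d/d_u$ bits reduce the gap to order $d_u$. Reducing it much further takes about $d$ bits, and reducing it to a constant takes about $dd_u$. Several questions remain open.

- Our results concern the leading coefficient of the risk, and Theorem 2.4 is asymptotic. How does task information affect the burn-in time?
- Our hard systems have widely separated time scales. What is the trade-off for LQR when the mixing time is prescribed?
- Algorithm 1 is explicit, but the menus of Proposition 5.3 come from a covering theorem. Is there an equally simple code for $b\ge d$, and what are the leading constants on either side of the plateau?
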